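# Optimal Regression from Nearest Neighbor Distances: A Phase Transition at Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted nearest neighbors estimators see the covariates only through their distances to the query point. One of them, the two-scale distributional nearest neighbors (TDNN) estimator of Demirkaya et al. (2024), is rate optimal when the noise level is fixed and the design density is smooth. We determine how well any function of the distances and responses can do when either assumption is dropped. At a query point with nonzero gradient, we find the minimax mean-squared error up to a constant factor. The result covers every dimension $d\ge2$, all Hölder orders $\beta>1$ of the regression function and $\gamma>0$ of the design density, and every polynomially decaying Gaussian noise level. With fixed noise, no such estimator can exploit more than $1+\gamma$ derivatives. Without noise, weighted averages are rate optimal if and only if $d\ge6$ and $\gamma\ge\beta-1$. Under fourth-order smoothness, the rate of TDNN cannot be improved at any of these noise levels when $d\ge6$. Without noise, it can be improved by a logarithmic factor when $d=5$ and by a power of the sample size when $d\le4$. The faster rates are attained by extrapolating the upper envelope of the responses to distance zero.

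## 1 Introduction

Nearest neighbors methods reduce a multivariate regression problem to a list of responses ordered by distance. Much of their theory concerns how to weight this list. Bagging the 1-nearest neighbor rule gives explicit nonnegative weights (Steele, 2009; Biau et al., 2010), and signed weights can exploit higher-order smoothness (Samworth, 2012; Biau and Devroye, 2015).

Demirkaya et al. (2024) obtained signed weights by combining two bagged rules. For $d\ge2$, their two-scale distributional nearest neighbors (TDNN) estimator has the optimal mean-squared error (MSE) of order $n^{-8/(d+8)}$. They assume a fixed positive noise variance and four derivatives of both the regression function and the design density. Okuno and Shimodaira (2020) and Cao et al. (2021) studied related extrapolations to distance zero, and Juergens (2026) extended inference with bagged weights to conditional estimating equations.

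An estimator with access to the coordinates does better in two respects. It needs no smoothness of the design (Stone, 1980; Fan, 1992). Also, without noise, its error for a $\beta$-smooth function falls to $n^{-\beta/d}$ up to logarithms (Bauer et al., 2017). We ask how much of these gains could be recovered by more scales, other weights, tuning on the ordered list, or nonlinear processing of it.

We answer this question by finding the minimax rate over all functions of the distances and responses. The following table gives the noiseless MSE under fourth-order smoothness, at a point with nonzero gradient.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| TDNN | $n^{-1}$ | $n^{-8/9}$ | $n^{-4/5}$ | $n^{-8/11}$ | $n^{-8/(d+6)}$ |
| Best possible from distances | $n^{-16/7}$ | $n^{-4/3}$ | $n^{-16/17}$ | $(n\log n)^{-8/11}$ | $n^{-8/(d+6)}$ |

The transition has a geometric cause. On a sphere in $\mathbb R^d$, the values of a linear function have density of order $u^{(d-3)/2}$ at depth $u$ below their maximum. The location of this distribution has finite Fisher information exactly when $d>5$. In lower dimensions, the extreme responses say more than the average does. They also come from a thin tube along the gradient, which makes them useful in every dimension when the design is rough.

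Our arguments draw on the theory of irregular estimation. The transition for a scalar location parameter, including its logarithm, is due to Woodroofe (1972, 1974). Hall (1982) balanced the number of extremes against the smoothness of the density near an endpoint. For regression with one-sided errors, see Härdle et al. (1995), Hall and Van Keilegom (2009), and Jirak et al. (2014). In those papers the irregularity is assumed. Here it is created by discarding directions, and it interacts with the radius, the design, and the noise. Our lower bound also uses moment matching for Gaussian mixtures, as in Lepski et al. (1999).

The closest lower bound for distance-based estimators that we know of is by Cattaneo et al. (2025). It concerns uniform estimation along an irregular planar boundary with fixed noise. We know of no earlier matching bounds for general distance-based estimators at an interior point with a rough design or small noise.

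Section 2 sets up the model. Section 3 treats weighted averages, and Section 4 treats general estimators. Section 5 lists the remaining questions. All proofs are in the Supplementary Material.

## 2 Model Setting

We observe $n$ independent copies $(X_i,Y_i)$ of
$$Y=\mu(X)+\sigma Z,$$
where $X$ lies in the unit ball of $\mathbb R^d$, $d\ge2$, and $Z\sim N(0,1)$ is independent of $X$. The target is $\mu(0)$.

For $t>0$, let $\|g\|_t$ be the Hölder norm on the unit ball. It is the largest of the suprema of the partial derivatives of order at most $\lceil t\rceil-1$ and the $(t-\lceil t\rceil+1)$-Hölder seminorms of those of top order. Fix $\beta>1$, $\gamma>0$, and $M\ge2$.

**Condition 1.** We have $\|\mu\|_\beta\le M$. The density $f$ of $X$ relative to the uniform distribution satisfies $\|f\|_\gamma\le M$ and $f\ge1/M$.

**Condition 2.** We have $\|\nabla\mu(0)\|\ge1/M$.

**Condition 3.** The noise level is known and equals $\sigma=\sigma_0n^{-\tau}$, for constants $\sigma_0\in[0,1]$ and $\tau\ge0$.

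Throughout,
$$a=(d-1)/2,\qquad \kappa=\min(\beta,1+\gamma).$$
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $n$, $\mu$, or $f$. Rates are stated for large $n$.

### 2.1 Radial estimators

Put $R_i=\|X_i\|$. We call an estimator *radial* if it is a measurable function of $(R_i,Y_i)_{i\le n}$. We call it *linear radial* if it has the form $\sum_iw_i(R_1,\dots,R_n)Y_i$. Let $\mathcal R_n$ and $\mathcal L_n$ be the minimax MSEs of these two classes over all $(\mu,f)$ satisfying Conditions 1 and 2.

Every weighted nearest neighbors estimator is linear radial. With the responses ordered by distance, the bagged rule and TDNN with scales $s$ and $2s$ are
$$D_n(s)=\binom ns^{-1}\sum_i\binom{n-i}{s-1}Y_{(i)},\qquad D_n(s,2s)=\frac{2^{2/d}D_n(2s)-D_n(s)}{2^{2/d}-1}.$$

## 3 Limits of weighted nearest neighbors

We first find what can be gained by changing the weights. Define
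$$\bar\delta_n^2=\max\left\{(\sigma^2/n)^{2\kappa/(2\kappa+d)},\ n^{-2\kappa/(2\kappa+d-2)}\right\}.$$

**Theorem 1.** *Under Conditions 1–3, $\mathcal L_n\asymp\bar\delta_n^2$ for $d\ge3$, and $c\bar\delta_n^2/\log n\le\mathcal L_n\le C\bar\delta_n^2$ for $d=2$. If $\kappa=4$, then TDNN with $s=\lceil\bar\delta_n^{-d/4}\rceil$ has MSE at most $C\bar\delta_n^2$. The upper bounds do not use Condition 2.*

The second term in $\bar\delta_n^2$ arises because the unobserved direction of a neighbor at distance $r$ acts as noise of size $r$. This effect appears in the noiseless analysis of $k$-nearest neighbors in Biau and Devroye (2015). Theorem 1 shows that no weights remove it. In particular, the variance term $\sigma^2s/n$ in Theorem 4 of Demirkaya et al. (2024), stated there for fixed noise, cannot hold uniformly as $\sigma\to0$.

## 4 Optimal radial estimation

### 4.1 The envelope estimator

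Under Condition 2, the maximum of $\mu$ on the sphere of radius $r$ is, up to $O(r^\beta)$, a polynomial in $r$ with constant term $\mu(0)$. We estimate this polynomial from the observations at distance about $h$ whose responses lie within depth $b$ of the maximum. When $\sigma\le b$, they occupy a tube of length about $h$ and width about $\sqrt{bh}$. The design density then only needs to be approximated across that width.

Put $k=\lceil\beta\rceil-1$, and define separated bins in $[h/2,h]$ by
$$B_j=\Big[\frac h2+\frac{2jh}{4k+2},\ \frac h2+\frac{(2j+1)h}{4k+2}\Big],\qquad 0\le j\le k.$$
For a polynomial $Q$ of degree at most $k$ and any points $r_j\in B_j$, Lagrange interpolation gives
$$\|Q\|:=\max_{[0,h]}|Q|\le C\max_j|Q(r_j)|.\tag{1}$$

Next, fix an integer $J$. For $\psi\in C_c^\infty(-1,1)$ and $s\in[0,1]$, set
$$\mathcal F_j^s(\psi)=\int_0^\infty t^{a-1+j}\,\mathbb E\psi(t-sZ)\,dt\quad(0\le j\le J),\qquad \mathcal F^s_{-1}(\psi)=\mathcal F_0^s(\psi').$$
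At $s=0$ these functionals are nonzero and homogeneous of distinct degrees under dilation, so they are linearly independent. By continuity, for all small $s$ we can choose $\psi_s$ in a bounded subset of a fixed finite-dimensional space such that
$$\mathcal F^s_{-1}(\psi_s)=1,\qquad \mathcal F_0^s(\psi_s)=\dots=\mathcal F_J^s(\psi_s)=0.\tag{2}$$
Given depths $b_l=2^lb_0$, $0\le l\le L$, define
$$\Psi(u)=\sum_{l=0}^Lb_l^{-1}\psi_{\sigma/b_l}(u/b_l),\qquad S_j(G)=\sum_{R_i\in B_j}\Psi\big(G(R_i)-Y_i\big),\qquad \Lambda=nh^{a+1}\sum_{l=0}^Lb_l^{a-2}.$$

For a large constant $K$, let $v=K^{-1/2}b_0$ and $m=nh^{a+1}(K^{-3/4}b_0)^a$. Call a polynomial $G$ with rational coefficients and degree at most $k$ *admissible* if, for every $j$,
$$\#\{i:R_i\in B_j,\ G(R_i)-Y_i\le0\}<m<\#\{i:R_i\in B_j,\ G(R_i)-Y_i\le v\}.\tag{3}$$
Choose an admissible $\widehat G$ that minimizes $\max_j|S_j(G)|$ to within $\Lambda^{1/2}$, or set $\widehat G=0$ if there is none. The *envelope estimator* is $\widehat G(0)$. A single depth will suffice unless $d=5$.

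### 4.2 Minimax rates

For a target accuracy $\delta\in(0,1]$, let $b=b(\delta)$ be the point nearest to $\sigma$ in the interval
$$[\delta^\lambda,\ \delta^{1/\kappa}],\qquad \lambda=\frac{2\beta-\kappa+1}{\beta(\kappa+1)}\in[1/\kappa,1).$$
Define $h=h(\delta)$ and $I(\delta)$ by
$$b\,(bh)^{(\kappa-1)/2}=\delta,\qquad I(\delta)=h^{a+1}\int_0^bu^{a-1}\Big(\frac{\delta}{u+\sigma+\delta}\Big)^2du.\tag{4}$$
Then $\delta\le b\le\delta^{1/\kappa}\le h\le\delta^{1/\beta}$, and $h=\delta^{1/\beta}$ when $b=\delta^\lambda$. The first equation in (4) sets the bias caused by the design equal to $\delta$. The quantity $I(\delta)$ measures the information in one observation about a shift of the envelope by $\delta$.

Both $b$ and $h$ are continuous piecewise powers of $\delta$, with nonnegative and positive exponents respectively. Hence $I$ is continuous, $I(1)\asymp1$, and
$$t^cI(\delta)\le I(t\delta)\le t^CI(\delta)\qquad(1\le t\le1/\delta).\tag{5}$$
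For large $n$ there is therefore a unique $\delta_n$ with $nI(\delta_n)=1$, and $n^{-C}\le\delta_n\le n^{-c}$.

**Theorem 2.** *Under Conditions 1–3, $\mathcal R_n\asymp\delta_n^2$.*

The proof also shows that $\delta_n$ is the order of the shortest fixed-length radial confidence interval with a given uniform coverage in $(1/2,1)$. We now make the rate explicit at the two extreme noise levels.

**Corollary 1.** *Let Conditions 1–3 hold. If $\sigma>0$ is fixed, then $\mathcal R_n\asymp n^{-2\kappa/(2\kappa+d)}$. If $\sigma=0$ and $d=5$, then $\mathcal R_n\asymp(n\log n)^{-2\beta/(2\beta+3)}$. If $\sigma=0$ and $d\neq5$, then $\mathcal R_n\asymp n^{-2\beta/D}$, where*
$$D=\begin{cases}2\beta+d-2-\dfrac{(5-d)(\beta-1)}2,&2\le d\le4,\\[2ex] 2\beta+d-2+\dfrac{(d-5)(\beta-\kappa)}{\kappa+1},&d\ge6.\end{cases}$$
*Thus, for $\sigma=0$, we have $\mathcal L_n\asymp\mathcal R_n$ if and only if $d\ge6$ and $\gamma\ge\beta-1$.*

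With fixed noise, the four derivatives of the design density assumed for TDNN can be reduced to Hölder order three, by Theorem 1. Corollary 1 shows that no radial estimator permits a smaller order. Without noise, design smoothness has no effect on the rate up to dimension five, but it does in every higher dimension.

**Corollary 2.** *Let Conditions 1–3 hold with $\beta=4$ and $\gamma\ge3$. If $d\ge6$, then TDNN attains the order of $\mathcal R_n$. If $2\le d\le4$, then*
$$\mathcal R_n\asymp\begin{cases}(\sigma^2/n)^{8/(d+8)},&\sigma\ge n^{-1/(d+6)},\\ (\sigma^{(5-d)/2}/n)^{16/(d+17)},&n^{-8/(5d-3)}\le\sigma\le n^{-1/(d+6)},\\ n^{-16/(5d-3)},&\sigma\le n^{-8/(5d-3)}.\end{cases}$$

The gain in low dimensions thus does not require exact observations. It begins once $\sigma$ falls below $n^{-1/(d+6)}$.

### 4.3 Query points with small gradient

Our lower bounds remain valid if Condition 2 is removed, since the class grows. The optimality of TDNN for $d\ge6$ also remains valid, by Theorem 1. The next result shows that the polynomial gain for $d\le4$ survives as well.

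**Theorem 3.** *Let $\sigma=0$, $\beta=4$, $\gamma\ge3$, and $2\le d\le4$. For each $\alpha\in(0,1)$, some radial estimator has MSE at most*
$$C\big\{n^{-8/(d+4+2\alpha)}+n^{-16/(5d-3)}\big\}$$
*under Condition 1 alone.*

Both exponents exceed the exponent $8/(d+6)$ of weighted averages. For $d=4$, taking $\alpha=1/4$ shows that the minimax radial MSE over the whole Hölder class has order $n^{-16/17}$.

## 5 Discussion

For smooth designs in dimension six and above, improving the rate of TDNN requires information beyond the distances to the query point. In lower dimensions, and for rough designs, the same distances support faster rates at low noise, but only through nonlinear estimators.

Three questions remain open. First, we do not know the exact rate without Condition 2 in general, including the cases $d=2,3$ of Theorem 3. Second, the envelope estimator uses the smoothness parameters and the noise distribution, and we have not studied adaptation. Third, it uses the values of the distances, whereas TDNN needs only their ranks. Our lower bounds apply to rank-based estimators, but may not be sharp for them when $\delta_n=o(\bar\delta_n)$.

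---

# Supplementary Material

Section A derives the main results from four lemmas, which are proved in Section B.

## A Proofs of main results

### A.1 Proof of Theorem 1

Put $h=\bar\delta_n^{1/\kappa}$. Then $nh^d\ge n^c$ and
$$n\bar\delta_n^2h^d=\max(\sigma^2,h^2).\tag{A.1}$$

*Upper bound.* With $\xi$ uniform on the unit sphere,
$$\bar\mu(r):=\mathbb E(Y\mid R=r)=\mu(0)+\frac{\mathbb E[\{\mu(r\xi)-\mu(0)\}f(r\xi)]}{\mathbb Ef(r\xi)}.$$
Replacing $\mu$ and $f$ by their Taylor polynomials changes this by $O(r^\kappa)$ and leaves a smooth even function near $r=0$. Thus $\bar\mu(r)=G_0(r)+O(r^\kappa)$ for an even polynomial $G_0$ of degree at most $k$ with $G_0(0)=\mu(0)$.

If some bin is empty, report zero. Otherwise, report $G(0)$, where $G$ has degree at most $k$ and solves $\sum_{R_i\in B_j}\{G(R_i)-Y_i\}=0$ for all $j$. An average of a polynomial over points of $B_j$ is one of its values on $B_j$. By (1), the solution therefore exists and is unique, and $\|G-G_0\|$ is at most $C$ times the largest absolute bin average of $Y_i-G_0(R_i)$. This estimator is linear radial. Each bin has probability of order $h^d$, so its MSE is at most
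$$C\Big\{h^{2\kappa}+\frac{\sup_{r\le h}\operatorname{Var}(Y\mid R=r)}{nh^d}+e^{-cnh^d}\Big\}.\tag{A.2}$$
The supremum is $O(\sigma^2+h^2)$, and (A.1) gives the bound.

*TDNN.* Let $\kappa=4$. The distribution function of $R$ is $F(r)=f(0)r^d\{1+O(r^2)\}$, so
$$\bar\mu(F^{-1}(u))=\mu(0)+Au^{2/d}+O(u^{4/d})$$
with $A$ bounded. Integrating against $s(1-u)^{s-1}$ gives
$$\mathbb ED_n(s)=\mu(0)+A\,\Gamma(1+2/d)s^{-2/d}+O(s^{-4/d}),$$
where we used $d\ge2$. Hence TDNN has bias $O(s^{-4/d})$.

The variance of a U-statistic of order $s$ is at most $s/n$ times that of its kernel (Hoeffding, 1948). Thus $\operatorname{Var}D_n(s)\le C(s/n)(\sigma^2+s^{-2/d})$. Taking $s=\lceil h^{-d}\rceil$ proves the claim.

*Lower bound.* Use the two models of Lemma 3 with $\delta=\bar\delta_n$, and condition on the distances. Put $v_i=\sigma^2+R_i^2/d$ and $\Sigma=\sum_{R_i\le8h}v_i^{-1}$. The conditional MSE of $\sum w_iY_i$ in model 0 is $V=\sum w_i^2v_i$. In model 1 the target is $\eta\delta$, while the conditional mean is at most $\eta\delta\sqrt{V\Sigma}$, by Lemma 3 and the Cauchy–Schwarz inequality. So the two conditional MSEs sum to at least $\frac14\min(\eta^2\delta^2,\Sigma^{-1})$.

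With probability at least $1/2$, every $R_i$ exceeds $(2n)^{-1/d}$. The terms of $\Sigma$ with such $R_i$ have total expectation
$$nd\int_{(2n)^{-1/d}}^{8h}\frac{r^{d-1}\,dr}{\sigma^2+r^2/d}.$$
By (A.1), this is $O(\delta^{-2})$ for $d\ge3$ and $O(\delta^{-2}\log n)$ for $d=2$. By Markov's inequality, $\Sigma$ obeys the same bounds with probability at least $1/4$. ∎

### A.2 Proof of Theorem 2

*Lower bound.* Take $\delta=\delta_n$ in Lemmas 3 and 4. The targets differ by $\eta\delta_n$, and the two laws of $(R,Y)$ have squared Hellinger distance at most $C/n$. Their $n$-fold products have Hellinger affinity at least $(1-C/(2n))^n\ge c$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives $\mathcal R_n\ge c\delta_n^2$.

By (5), taking $\delta$ to be a small multiple of $\delta_n$ makes the products as close in total variation as we wish. This gives the lower bound for confidence intervals. The matching upper bound follows from the MSE bound and Chebyshev's inequality.

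*Upper bound: choice of depths.* Let $b_*=\min\{b,\max(\sigma,\delta)\}$ for $d\le5$, and $b_*=b$ for $d\ge6$. Evaluating (4) gives
$$I(\delta)\asymp\frac{\delta^2h^{a+1}b_*^a}{(b_*+\sigma)^2}\times\begin{cases}1,&d\ne5,\\1+\log(b/b_*),&d=5.\end{cases}\tag{A.3}$$
At $\delta=n^{-y}$, Condition 3 makes each of $h,b,b_*$, and the fraction in (A.3), of the exact order of a power of $n$. The exponents are continuous in $y$. Choose $y$ so that the fraction has order $1/n$.

Suppose first that $d\neq5$, or that $b\asymp b_*$ at this point. Then $\delta_n\asymp n^{-y}$ by (5). Evaluating all quantities at $\delta_n$, we have two cases.

(i) Suppose $b_*\asymp h$. Then $b\asymp h\asymp\delta_n^{1/\kappa}$ and $n\delta_n^2h^d\asymp(h+\sigma)^2$. Hence $\delta_n\asymp\bar\delta_n$, and Theorem 1 finishes the proof.

(ii) Suppose $b_*\le n^{-c}h$. Then $b_*\ge\sigma$, since $b_*<\sigma$ would force $b_*=b=h$. Also $b_*\ge\delta_n\ge h^\beta$, and (A.3) gives $nh^{a+1}b_*^a\ge c$. Take one depth $b_0$, equal to a large constant times $b_*$.

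In the remaining case, $d=5$ and $b/b_*$ grows polynomially. By (5), $\delta_n$ is within a power of $\log n$ of $n^{-y}$. At $\delta_n$ we therefore have, for some $\varepsilon>0$,
$$b\ge n^{3\varepsilon}b_*,\qquad b_*=\max(\sigma,\delta_n),\qquad n\delta_n^2h^3\log n\asymp1.$$
Take the dyadic depths from $b_0=n^\varepsilon b_*$ up to $n^{2\varepsilon}b_*$.

In this case and in (ii), the lower restriction on $b_0$ in Lemma 2 holds. Moreover, $b_L\le\min(Cb,n^{-c}h)$ and $\Lambda\asymp\delta_n^{-2}$. Lemma 2, with a small fixed $\alpha$, gives error $O(\delta_n)$ with probability at least $3/4$.

*Upper bound: passage to MSE.* We combine confidence intervals as in Devroye et al. (2016). For each $j\le j_n=\lceil C_1\log n\rceil$, form $j$ disjoint blocks of size $\lfloor n/j\rfloor$. Apply Lemma 2 to each block, with all depths multiplied by $(2j)^{1/a}$. Its hypotheses still hold. By Hoeffding's inequality, the median of the $j$ estimates lies within $Cj^C\delta_n$ of $\mu(0)$, except with probability $e^{-j/8}$. Let $\mathcal C_j$ be the interval of this radius around the median.

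Find the least $j$ for which $\mathcal C_j\cap\dots\cap\mathcal C_{j_n}$ is nonempty. Report its midpoint, clipped to $[-M,M]$. For every $j\le j_n$, the error exceeds $2Cj^C\delta_n$ with probability at most $\sum_{i\ge j}e^{-i/8}$. The MSE is thus $O(\delta_n^2+e^{-j_n/8})$, which is $O(\delta_n^2)$ for large $C_1$. ∎

### A.3 Proofs of Corollaries 1 and 2

For fixed $\sigma>0$ and small $\delta$, we have $b=h=\delta^{1/\kappa}$ and $I(\delta)\asymp\delta^{2+d/\kappa}$.

For $\sigma=0$, we have $h=\delta^{1/\beta}$ and $b/h=h^{2(\beta-\kappa)/(\kappa+1)}$. By (A.3), $I(\delta)$ has order
$$h^{a+1}\delta^a\quad(d\le4),\qquad \delta^2h^3\log(1/\delta)\quad(d=5),\qquad \delta^2h^{d-2}(b/h)^{(d-5)/2}\quad(d\ge6).$$
Solving $nI(\delta)=1$ gives the rates in Corollary 1. For $d\neq5$, we have $D/\beta\le2+(d-2)/\kappa$, with equality exactly when $d\ge6$ and $\kappa=\beta$. For $d=5$, the rate is $o(\bar\delta_n^2)$. The last assertion now follows from Theorem 1.

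When $\beta=\kappa=4$, we have $b=h=\delta^{1/4}$. For $d\ge6$, case (i) above applies. For $d\le4$, substitute $b_*=h$, $b_*=\sigma$, and $b_*=\delta$ in (A.3) to get the three ranges of Corollary 2. ∎

### A.4 Proof of Theorem 3

Put $h=\max\{n^{-1/(d+4+2\alpha)},n^{-2/(5d-3)}\}$ and $\theta=\|\nabla\mu(0)\|$. Use the bins of Section 4.1 with the larger degree $k=\lceil4/\alpha\rceil$, and clip all estimates to $[-M,M]$.

Let $\Omega$ be the range of the responses with $R_i\le h$. Outside an event of probability $Ce^{-cnh^d}=o(h^8)$, all bins are occupied and
$$\theta h-Ch^2\le\Omega\le2\theta h+Ch^2.$$
Indeed, it suffices to have an observation in each bin and in each of two opposite caps of the ball of radius $h$. We work outside the exceptional event.

If $\Omega\le h^{2-\alpha}$, report the linear estimator of Section A.1. This happens only when $\theta\le2h^{1-\alpha}$. For such $\theta$, (A.2) is $O\{h^8+h^{4-2\alpha}/(nh^d)\}=O(h^8)$.

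Otherwise, report $G(0)$, where $G$ has degree at most $k$ and minimizes, to within $h^4$,
$$\mathcal E(G)=\max_j\Big|\max_{R_i\in B_j}\{Y_i-G(R_i)\}\Big|.$$
This happens only when $\theta\ge h^{1-\alpha}/3$. Define $P,g,U$ as in Section B.1. The polynomial $\{P(\theta x)-P(0)\}/\theta^2$ has bounded coefficients and unit gradient at zero. By Lemma 1, $g(r)=\mu(0)+\theta^2\tilde g(r/\theta)$ with $\tilde g$ uniformly smooth near zero. Since $h/\theta\le3h^\alpha$, some polynomial $g_0$ of degree at most $k$ is within $Ch^4$ of $g$ on $[0,h]$.

By continuity, each bin contains a point where $|G-g_0|\le\mathcal E(G)+\mathcal E(g_0)$. Hence (1) gives
$$|G(0)-\mu(0)|\le C\Big(h^4+\max_j\min_{R_i\in B_j}U_i\Big).$$
The function $\xi\mapsto P(r\xi)$ has second derivatives $O(r)$ on the unit sphere. It is therefore within $u$ of its maximum on a cap of angular radius $c\sqrt{u/r}$. Thus $\mathbb P(R\in B_j,U\le u)\ge ch^{a+1}u^a$ throughout the range $u\le Ch$ of $U$. Each minimum exceeds $u$ with probability at most $\exp(-cnh^{a+1}u^a)$. Its second moment is $O\{(nh^{a+1})^{-2/a}\}$, which is $O(h^8)$ because $nh^{5a+1}\ge1$. ∎

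## B Key lemmas and their proofs

### B.1 Lemma 1 and its proof

Let $P$ be the Taylor polynomial of $\mu$ at zero of degree $\lceil\beta\rceil-1$. Put
$$g(r)=\max_{\|x\|=r}P(x),\qquad U=g(R)-P(X).$$

**Lemma 1.** *Under Conditions 1 and 2, there is $c_0>0$ such that $g$ is smooth on $[0,c_0]$, with uniform bounds on each derivative. For $r\le c_0$ and $0<u\le c_0r$, the pair $(R,U)$ has density $r^au^{a-1}A(r,u)$ with $A\asymp1$. For each fixed $J$,*
$$A(r,u)=\sum_{i=0}^JA_i(r)(u/r)^i+O\big\{(u/r)^{J+1}+(ur)^{(\kappa-1)/2}\big\},$$
*where $|A_i|\le C$ and $A_0\asymp1$.*

*Proof.* The function $\Phi(r,\xi)=\{P(r\xi)-P(0)\}/r$ is a polynomial in $r$. At $r=0$ it is a nonzero linear function of $\xi$, so it has a unique and nondegenerate maximum on the unit sphere. The Morse lemma with parameters gives smooth coordinates $\xi=\Xi(r,z)$, $z\in\mathbb R^{d-1}$, in which
$$\Phi(r,\Xi(r,z))=\Phi_*(r)-\|z\|^2.$$
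For small $r$ they cover the set where $\Phi$ is within $c_0$ of its maximum $\Phi_*(r)$. All bounds are uniform because the coefficients of $P$ range over a compact set on which the gradient is nonzero. In particular, $g(r)=P(0)+r\Phi_*(r)$ is smooth.

We have $U=r\|z\|^2$. Polar coordinates in $z$ give the stated density, with
$$A(r,u)=C_d\int_{\mathbb S^{d-2}}f\big(r\Xi(r,t\omega)\big)\,\mathcal J(r,t\omega)\,d\omega,\qquad t=\sqrt{u/r},$$
where $\mathcal J\asymp1$ is the Jacobian of the chart. Replace $f$ by its Taylor polynomial at $r\Xi(r,0)$. The error is $O\{(rt)^\gamma\}=O\{(ur)^{(\kappa-1)/2}\}$. The remaining integral is a uniformly smooth even function of $t$, and its Taylor expansion gives the result. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Let Conditions 1 and 2 hold, fix $\alpha>0$, and take $J\ge\beta/\alpha$. For a sufficiently large constant $K$ and all sufficiently small $h$, suppose that*
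$$K\max\{\sigma,\ h^\beta,\ (nh^{a+1})^{-1/a}\}\le b_0\le b_L\le h^{1+\alpha}.$$
*Then, with probability at least $3/4$,*
$$|\widehat G(0)-\mu(0)|\le C\Delta_0,\qquad \Delta_0=h^\beta+b_L(b_Lh)^{(\kappa-1)/2}+\Lambda^{-1/2}.$$

*Proof.* The constants $c,C$ below do not depend on $K$. By Lemma 1, there is a rational polynomial $g_0$ of degree at most $k$ within $Ch^\beta$ of $g$ on $[0,h]$. Put $T=U-\sigma Z$ and $Q=G-g_0$. For $R_i\le h$,
$$G(R_i)-Y_i=T_i+Q(R_i)+O(h^\beta).$$
Lemma 1 gives $\mathbb P(R\in B_j,U\le u)\le Ch^{a+1}u^a$ for all $u>0$; when $u\ge ch$ this follows from $\mathbb P(R\le h)\le Ch^d$. It also gives the reverse inequality, with a smaller constant, for $u\le b_0$. Integrating over $Z$ for the upper bound and restricting to $Z\ge0$ for the lower bound, we get
$$\mathbb P(R\in B_j,T\le u)\le Ch^{a+1}u^a\ \ (u\ge\sigma),\qquad \mathbb P(R\in B_j,T\le u)\ge ch^{a+1}u^a\ \ (0<u\le b_0).\tag{B.1}$$

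*Step 1: admissible polynomials.* For $G=g_0$, the first count in (3) has mean at most $CK^{-a/4}m$, and the second has mean at least $cK^{a/4}m$. Also $m\ge1$. By the Markov and Chebyshev inequalities, $g_0$ is admissible with probability at least $0.9$ when $K$ is large.

On this event, an admissible $G$ cannot have $Q\ge v$ throughout a bin, since its second count would be at most the first count of $g_0$. By symmetry, it cannot have $Q\le-v$ throughout a bin. Continuity and (1) give
$$\|Q\|\le CK^{-1/2}b_0\quad\text{for every admissible }G.\tag{B.2}$$

*Step 2: expansion of the scores.* Let $W(u)=(b_0+|u|)^{-2}\mathbf 1\{|u|\le2b_L\}$. Summing geometric series shows that
$$\Psi^2+|\Psi'|\le CW,\qquad (\Psi')^2\le CW/b_0^2,\qquad \sup_{|u'-u|\le b_0/2}|\Psi''(u')|\le CW(u)/b_0.$$
In the rest of the proof, sums over observations are restricted to $R_i\in B_j$. By (B.1), $\mathbb E\sum W(T_i)\le C\Lambda$. Under (B.2), Taylor's theorem gives
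$$S_j(G)=\sum\Psi(T_i)+\sum\Psi'(T_i)Q(R_i)+O\Big\{(h^\beta+K^{-1/2}\|Q\|)\sum W(T_i)\Big\}.\tag{B.3}$$

Let $s=\sigma/b_l$, and let $\phi$ be $\psi_s$ or $\psi_s'$. The function $t\mapsto\mathbb E\phi(t-sZ)$ has Gaussian decay, uniformly in $s\le1$. The range $U>c_0R$ therefore contributes less than any power of $b_l/h$, and Lemma 1 gives
$$\mathbb E[\phi(T/b_l)Q(R);R\in B_j]=b_l^a\int_{B_j}r^aQ(r)\Big\{\sum_{i=0}^JA_i(r)(b_l/r)^i\mathcal F_i^s(\phi)+O\big(h^\beta+(b_lh)^{(\kappa-1)/2}\big)\Big\}dr.$$
Here we used $(b_l/h)^{J+1}\le h^\beta$.

By (2), the first sum in (B.3) has mean $O(\Lambda\Delta_0)$. Its variance is $O(\Lambda)$. The second sum has mean $\Lambda\{L_j(Q)+o(1)\|Q\|\}$ as $h\to0$, where
$$L_j(Q)=h^{-a-1}\int_{B_j}r^aA_0(r)Q(r)\,dr.$$
Its variance is at most $C\Lambda b_0^{-2}\|Q\|^2\le CK^{-a}\Lambda^2\|Q\|^2$. The mean value theorem for integrals and (1) give $\max_j|L_j(Q)|\ge c_1\|Q\|$.

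*Step 3: conclusion.* Apply Markov's inequality to $\sum W(T_i)$. Apply Chebyshev's inequality to the first sum in (B.3), and to the second for each of the monomials $(r/h)^i$, $i\le k$. For large $K$ and small $h$, with probability at least $3/4$, the polynomial $g_0$ is admissible and every admissible $G$ satisfies
$$\max_j|S_j(G)/\Lambda-L_j(Q)|\le\tfrac12c_1\|Q\|+C\Delta_0.$$
Taking $G=g_0$ and using the definition of $\widehat G$ gives $\max_j|S_j(\widehat G)|\le C\Lambda\Delta_0$. Taking $G=\widehat G$ then gives $\|\widehat G-g_0\|\le C\Delta_0$. Finally, $|g_0(0)-\mu(0)|\le Ch^\beta$. ∎

### B.3 Lemma 3 and its proof

We construct two models whose targets differ by a multiple of $\delta$. The second shifts the regression function and changes the design so as to hide the shift outside two small caps on each sphere.

Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Fix an integer $J$ with $2J(\kappa-1)/(\kappa+1)>d$. Choose $\omega_0,\dots,\omega_J\in C_c^\infty(1/2,1)$ with $\int\omega_i(z)z^jdz=\mathbf 1\{i=j\}$ for $i,j\le J$. For a small constant $\eta\le1/4$, put
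$$r_0=\delta^{1/\kappa},\qquad r_1=\delta^{1/\beta},\qquad \Delta(r)=\eta\delta\chi(r/r_1),$$
$$\epsilon(r)=(r_0/r)^{2\kappa/(\kappa+1)},\qquad q(r)=r\epsilon(r),\qquad t(r)=\frac{\Delta(r)}r\Big\{1-\chi\Big(\frac r{8r_0}\Big)\Big\}.$$
Thus $q(qr)^{(\kappa-1)/2}=\delta$. The function $t$ vanishes outside $[4r_0,r_1]$, and on that interval $\epsilon\le1/4$ and $t\le\eta\epsilon$.

Let $p(v)=C_d(1-v^2)^{a-1}\mathbf 1\{|v|<1\}$ be the density of the first coordinate $V$ of a uniform point on the unit sphere. Where $t(r)=0$, set $p_r=p$. Elsewhere, write
$$z_\pm=(1\mp v)/\epsilon,\qquad D_t(v)=p(v+t)-p(v),\qquad m_{\pm,j}=\int z_\pm^j\chi(z_\pm)D_t(v)\,dv,$$
and define
$$\zeta_\pm=\chi(z_\pm)D_t-\sum_{j=0}^Jm_{\pm,j}\,\epsilon^{-1}\omega_j(z_\pm),\qquad p_r=p+D_t-\zeta_+-\zeta_-.\tag{B.4}$$
By construction, each $\zeta_\pm$ integrates every polynomial of degree at most $J$ to zero. With $r=\|x\|$, the two models are
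$$\mu_0(x)=x_1,\quad f_0=1;\qquad \mu_1(x)=x_1+\Delta(r),\quad f_1(x)=(p_r/p)(x_1/r),$$
where $f_1=1$ on the first coordinate axis.

**Lemma 3.** *For sufficiently small $\eta$, both models satisfy Conditions 1 and 2, and $p_r\ge p/2$. Their targets differ by $\eta\delta$, and $R$ has density $dr^{d-1}$ in both. The conditional mean of $Y$ given $R=r$ is zero in model 0 and $\Delta(r)\chi\{r/(8r_0)\}$ in model 1.*

*Proof.* The function $p_r$ has the same mass and mean as $p(\cdot+t)$, namely $1$ and $-t$. This gives the assertions about $R$ and the conditional means. Scaling gives $\|\mu_1-\mu_0\|_\beta\le C\eta$, and the gradients agree at zero.

It remains to prove $\|f_1-1\|_\gamma\le C\eta$. If $\kappa=\beta$, then $t\equiv0$, so assume $\kappa=1+\gamma$. The function $f_1-1$ vanishes unless $1-|v|\ge\epsilon/2$, where $v=x_1/r$. On that set,
$$f_1-1=\{1-\chi(z_+)-\chi(z_-)\}\Big[\Big\{\Big(1-\frac t{1-v}\Big)\Big(1+\frac t{1+v}\Big)\Big\}^{a-1}-1\Big]+\sum_{\pm,j}\frac{m_{\pm,j}\,\omega_j(z_\pm)}{\epsilon\,p(v)}.$$
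With $\phi_j(z)=z^j\chi(z)$, a change of variables gives
$$m_{\pm,j}=C_d\,\epsilon^a\int_0^2\{\phi_j(z\pm t/\epsilon)-\phi_j(z)\}\{z(2-\epsilon z)\}^{a-1}dz.\tag{B.5}$$
Thus $m_{\pm,j}$ is $t\epsilon^{a-1}$ times a smooth function of $(t/\epsilon,\epsilon)\in[0,1/4]^2$.

Let $w=r\sqrt{1-v^2}$ be the distance from $x$ to the first coordinate axis. Each of the functions $F=r,\epsilon,1\pm v$ satisfies $|\nabla^jF|\le C_jFw^{-j}$. Also $|\nabla^jt|\le C_j\eta(\delta/r)w^{-j}$. The product and chain rules therefore give
$$|\nabla^j(f_1-1)|\le C_j\eta\,\delta r\,w^{-2-j}\le C_j\eta\,w^{\gamma-j}.\tag{B.6}$$
The last step uses $\delta r=(qr)^{1+\gamma/2}$ and the bound $w^2\ge qr/2$ on the support.

The function $f_1-1$ is smooth, since it vanishes near the axis. Let $j=\lceil\gamma\rceil-1$. To bound the Hölder seminorm of $\nabla^jf_1$, consider two points and let $w$ be the larger of their distances to the axis. Use (B.6) at order $j+1$ if they are within $w/2$ of each other, and at order $j$ otherwise. This proves $\|f_1-1\|_\gamma\le C\eta$. ∎

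### B.4 Lemma 4 and its proof

**Lemma 4.** *For all sufficiently small $\delta$, uniformly in $\sigma\in[0,1]$, the two laws of $(R,Y)$ in Lemma 3 have squared Hellinger distance at most $CI(\delta)$.*

*Proof.* Let $\mathsf H^2(r)$ be the squared Hellinger distance between the conditional laws given $R=r$. It vanishes for $r\ge r_1$. Put
$$s=\sigma/r,\qquad \rho=(\sigma+\delta)/r,\qquad t'=\Delta(r)/r,\qquad i_r(\ell)=\frac{\delta^2}{r^2}\int_0^\ell\frac{z^{a-1}\,dz}{(z+\rho)^2}.$$
We will prove
$$\mathsf H^2(r)\le C\begin{cases}i_r(1),&r\le8r_0,\\ i_r(\epsilon)\min(1,q/\sigma)^{2J},&8r_0<r\le r_1,\end{cases}\tag{B.7}$$
with $q/0=\infty$.

*Step 1: a seminorm.* Let $\varphi_s$ be the $N(0,s^2)$ density, or a point mass if $s=0$. The two conditional densities of $Y/r-t'$ are $p(\cdot+t')*\varphi_s$ and $p_r*\varphi_s$. Set $\bar p=p+p(\cdot+t')$ and
$$N(\zeta)^2=\int\frac{(\zeta*\varphi_s)^2}{\bar p*\varphi_s}\le\int\frac{\zeta^2}{\bar p}.\tag{B.8}$$
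The inequality is Cauchy–Schwarz. Since $p_r\ge p/2$,
$$\mathsf H^2(r)\le2N\big(D_{t'}-(p_r-p)\big)^2.$$

By duality, $N(\zeta)$ is the supremum of $\int G\zeta$ over functions $G=g*\varphi_s$ with $\int g^2(\bar p*\varphi_s)\le1$. For $s>0$, such functions satisfy
$$|G^{(j)}(v)|\le C_js^{-j}\min(s,1)^{-a/2}\qquad\text{when }|v\mp1|\le4s.\tag{B.9}$$
This follows from Cauchy–Schwarz and the bound $(p*\varphi_s)(y)\ge c\min(s,1)^a\varphi_s(|y\mp1|+s)$.

*Step 2: the cost of a shift.* Suppose $\rho\le1$, and write $\chi_\pm^\ell(v)=\chi\{(1\mp v)/\ell\}$. Note that $t'\le\delta/(4r)\le\rho/4$.

If $\sigma\le\delta$, then (B.8) and $|D_{t'}|\le\bar p$ give $N(\chi_\pm^\rho D_{t'})^2\le C\rho^a$. If $\sigma>\delta$, then $s\le\rho\le2s$, and (B.9) gives
$$\Big|\int G\chi_\pm^\rho D_{t'}\Big|=\big|\mathbb E\{(G\chi_\pm^\rho)(V-t')-(G\chi_\pm^\rho)(V)\}\big|\le Ct'\rho^{a/2-1}.$$
In both cases, $N(\chi_\pm^\rho D_{t'})^2\le C(\delta/r)^2\rho^{a-2}$.

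Where $z=1-|v|\ge\rho/2$, we have $|D_{t'}|\le Ct'p/z$. By (B.8), the part with $\rho/2\le z\le\ell$ has squared seminorm at most $C(\delta/r)^2\int_{\rho/2}^\ell z^{a-3}dz$. Adding the pieces gives
$$N(\chi_\pm^\ell D_{t'})^2\le Ci_r(\ell)\quad(\rho\le\ell\le1),\qquad N(D_{t'})^2\le Ci_r(1).\tag{B.10}$$

*Step 3: radii $r\le8r_0$.* Either $p_r=p$ or $\epsilon\asymp1$, so (B.6) gives $|p_r-p|\le C(\delta/r)p$. If $\rho\le1$, then (B.8) and (B.10) prove (B.7).

If $\rho>1$, then $i_r(1)\asymp\delta^2/(\sigma+\delta)^2$, and the claim is trivial for $\sigma\le\delta$. For $\sigma>\delta$, we have $s\ge\max(1/2,t')$. Then (B.9) gives $|G'|\le C/s$ on $[-1-t',1]$. Since $p_r-p$ has integral zero, both $N(D_{t'})$ and $N(p_r-p)$ are at most $C\delta/\sigma$.

*Step 4: radii $8r_0<r\le r_1$.* Here $t'=t$, so we must bound $N(\zeta_++\zeta_-)$.

Suppose $\rho\le\epsilon$. The first term of $\zeta_\pm$ in (B.4) is covered by (B.10). By (B.5) and (B.8), the second has squared seminorm at most $Ct^2\epsilon^{a-2}\le Ci_r(\epsilon)$.

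Suppose instead that $\rho>\epsilon$. Since $\delta/q=(qr)^{(\kappa-1)/2}\le1/2$ for small $\delta$, we have $s\ge\epsilon/2$ and $\sigma\ge\delta$. The translation identity in Step 2 and (B.5) show that, for any smooth $F$,
$$\Big|\int F\zeta_\pm\Big|\le Ct\epsilon^{a-1}\sup_{|v\mp1|\le2\epsilon}\{|F(v)|+\epsilon|F'(v)|\}.$$
Take $F$ to be $G$ minus its Taylor polynomial of degree $J$ at $\pm1$. Then $\int F\zeta_\pm=\int G\zeta_\pm$, and (B.9) gives
$$N(\zeta_\pm)^2\le C\epsilon^a(\delta/\sigma)^2(q/\sigma)^{2J}.$$
Here $i_r(\epsilon)\asymp\epsilon^a(\delta/\sigma)^2$ and $q\le2\sigma$, so (B.7) follows.

*Step 5: integration over the radius.* Define
$$\Theta(r)=r^di_r\big(\min\{1,\epsilon(r)\}\big)=r^{a+1}\int_0^{\min(r,q(r))}u^{a-1}\Big(\frac\delta{u+\sigma+\delta}\Big)^2du.$$
The logarithmic derivative of the integral with respect to its upper limit lies in $[0,a]$. That of $\min(r,q(r))$ with respect to $r$ lies in $[-1,1]$. Hence $d\log\Theta/d\log r\in[1,d]$ almost everywhere.

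For the $h$ and $b$ of (4), we have $h\ge r_0$, $q(h)=b$, and $\Theta(h)=I(\delta)$. By (B.7),
$$\int_0^{\min(8h,r_1)}r^{d-1}\mathsf H^2(r)\,dr\le C\int_0^{8h}\Theta(r)\frac{dr}r\le CI(\delta).$$

If $8h<r_1$, then $b>\delta^\lambda$, which forces $\sigma\ge b$. Thus $q(r)/\sigma\le(h/r)^{(\kappa-1)/(\kappa+1)}$. The remaining radii contribute at most
$$CI(\delta)\int_h^\infty(r/h)^{d-2J(\kappa-1)/(\kappa+1)}\,\frac{dr}r\le CI(\delta),$$
by the choice of $J$. ∎
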